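# The Memory Cost of Belief Update with Impossible Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern showed that Katsuno–Mendelzon update amounts to conditioning a lexicographic prior on runs, and proposed keeping this prior when some transitions are impossible. We determine how much an agent must then remember to maintain her beliefs about the current state. If there are $N$ states and every transition is possible, her belief set ($N$ bits) suffices. For arbitrary transition relations, the worst case is $\Theta(2^N/\sqrt N)$ bits. The cost can be high even when the only constraint is that $k$ propositions are irreversible. Under Forbus's distance, it is $2^{k\log_2 k\pm O(k)}$ bits if there are no other propositions. Adding one reversible proposition raises it to $2^{(1+o(1))\binom{k-1}{\lfloor (k-1)/2\rfloor}}$ bits, which is doubly exponential in $k$. Under Winslett's distance with the same constraints, the belief set still suffices.

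## 1. Introduction

*Belief update* (Katsuno & Mendelzon, 1991) describes how an agent's beliefs should follow a changing world. One of its attractions is that the agent need not remember her observations, since her next belief set depends only on her current belief set and on what she observes. Friedman and Halpern (1999) gave update a temporal semantics. The agent has a prior over runs that compares two runs at their first point of difference and prefers the one making the smaller change. Conditioning priors of this *lexicographic* form yields exactly the update operators.

Their theorem assumes that any state can follow any other, which excludes irreversible events such as a death or a broken vase. In their Section 8.1, they propose dropping this assumption while keeping conditioning and the lexicographic prior. They note that this affects the postulates. We ask how much of the simplicity of update survives. Can the agent still summarize her past by a belief set, or at least by something of comparable size, such as an ordering of the states?

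In general, she cannot. We measure the number of bits she must carry in order to report her beliefs about the current state exactly, after every possible sequence of observations. We prove the following.

- The belief set determines the next belief set if and only if, of two possible successors of a state, a strictly closer one can always make every transition that the other can (Theorem 3.1).
- For $N$ states and arbitrary transition relations, not necessarily reflexive, the worst-case memory is $\Theta(2^N/\sqrt N)$ bits (Theorem 4.1).
- Suppose the only constraint is that $k$ propositions, once true, stay true. Under Winslett's (1988) distance, the belief set suffices. Under Forbus's (1989) distance, the memory is $k!\,2^{\pm O(k)}$ bits if there are no other propositions, and doubly exponential in $k$ if there is one reversible proposition (Theorem 5.1).

Thus, for Forbus's distance and large $k$, even polynomially many (in $N$) orderings of the states cannot serve as the agent's epistemic state. The lower bounds use no complexity-theoretic assumptions.

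It is well known that epistemic states may have to be richer than belief sets. Darwiche and Pearl (1997) argue this for revision, and Berger, Lehmann, and Schlechta (1999) for update based on ranked histories. Boutilier (1998) studies ranked transition systems in which observations lead the agent to revise her view of the past. The representation of epistemic states in iterated revision has been studied by Schwind, Konieczny, and Pino Pérez (2022) and by Liberatore (2023), who compares encodings of total preorders. Our bounds count the epistemic states that must be distinguished, so they hold for every encoding. Unreachable successors also appear in credibility-limited update (Fermé, Konieczny, Pino Pérez, & Schwind, 2023; Aravanis & Koutras, 2026), which is by definition a function of the belief set. We know of no earlier memory bounds for Friedman and Halpern's extension.

The closest technical precedent is the doubly exponential cost of determinizing alternating automata (Chandra, Kozen, & Stockmeyer, 1981). We borrow the idea of forcing a machine to remember a family of sets. There, however, each input letter has its own transition function. Here there is one transition relation and one distance, and an observation can only rule states out.

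Section 2 sets up the framework, and Section 3 identifies when the belief set suffices. Sections 4 and 5 treat arbitrary transitions and irreversible propositions. Section 6 concludes. The longer proofs are in the appendix.

## 2. The Framework

### 2.1 Update with Impossible Transitions

A *structure* is a triple $U=(W,d,R)$. Here $W$ is a finite set of $N$ states. The *distance* $d$ maps pairs of states to a partially ordered set with least element $0$, and $d(w,v)=0$ if and only if $w=v$. The relation $R\subseteq W\times W$ consists of the possible transitions. We assume that every state has a successor and a predecessor. We write $R(w)$ for the set of successors of $w$, and define

$$\mathrm{pre}(X)=\{w: R(w)\cap X\neq\emptyset\},$$
$${\min}_w(X)=\{v\in X\cap R(w): \text{no } u\in X\cap R(w) \text{ has } d(w,u)<d(w,v)\}.$$

We identify formulas and belief sets with the sets of states satisfying them. Let $\sigma=\langle A_1,\dots,A_m\rangle$ be a sequence of observations, and put $A_0=W$. A *history* for $\sigma$ is a sequence $h=(h_0,\dots,h_m)$ that follows $R$ and has $h_t\in A_t$ for all $t$. We call $\sigma$ *possible* if it has a history.

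We write $h\prec h'$, and say that $h$ is *better*, if for some $t\ge1$ the histories agree before time $t$ and $d(h_{t-1},h_t)<d(h_{t-1},h'_t)$. This is a strict partial order. The agent's belief set is

$$\mathrm{Bel}(\sigma)=\{h_m: h \text{ is a } \prec\text{-minimal history for }\sigma\}.$$

It is empty exactly when $\sigma$ is impossible.

These are the beliefs obtained by restricting the preference order on runs of Friedman and Halpern (1999, Appendix A.2) to runs that follow $R$, and then conditioning. Indeed, among the runs compatible with $\sigma$, the minimal ones begin with a minimal history and afterwards always move to a closest successor. Every other compatible run is worse than one of these. If $R=W\times W$, we recover Katsuno–Mendelzon update.

**Example 2.1:** There are four vases, and a state is the set of broken ones. Broken vases stay broken, and the distance counts the vases that change. The agent sees that all are intact, and then that the state is $\{1\}$ or $\{2,3\}$. She believes that it is $\{1\}$. If she next sees that vase 1 is intact, she concludes that the state is $\{2,3\}$. Had her second observation been "$\{1\}$ or $\{2,4\}$", it would have produced the same belief set, but the third would have led her to $\{2,4\}$. ∎

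### 2.2 Conditioning

For $X\subseteq W$, let $f_\sigma(X)$ be the set of endpoints of the histories for $\sigma$ that are minimal among those ending in $X$. This function records the agent's conditional beliefs, and $\mathrm{Bel}(\sigma)=f_\sigma(W)$.

Given $\sigma$ and $X$, put $V_m=A_m\cap X$, and $V_t=A_t\cap\mathrm{pre}(V_{t+1})$ for $t<m$. We call the states of $V_t$ *viable* at time $t$. Unless we say otherwise, $X=W$. Minimal histories can be found by a backward pass followed by a greedy forward pass, as in greedy regular-expression matching (Frisch & Cardelli, 2004).

**Lemma 2.2:** *A sequence $h$ is minimal among the histories for $\sigma$ ending in $X$ if and only if $h_0\in V_0$ and $h_t\in\min_{h_{t-1}}(V_t)$ for $1\le t\le m$. Consequently,*

$$f_{\sigma\cdot A}(X)=\bigcup\{{\min}_w(A\cap X): w\in f_\sigma(\mathrm{pre}(A\cap X))\}.\tag{1}$$

**Proof:** A history ending in $X$ is viable at all times. Its prefix $h_0,\dots,h_{t-1}$, followed by $u$, extends to a history ending in $X$ exactly when $u\in R(h_{t-1})\cap V_t$. So a better such history branches off at time $t$ exactly when $h_t\notin\min_{h_{t-1}}(V_t)$. For (1), note that up to time $m$ the viable sets for $\sigma\cdot A$ and $X$ are those for $\sigma$ and $\mathrm{pre}(A\cap X)$. ∎

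### 2.3 Memory

A *tracker* for $U$ is a deterministic automaton that reads observations and whose state determines $\mathrm{Bel}(\sigma)$ after every possible $\sigma$. It may depend on $U$ in any way. Let $\mathrm{mem}(U)$ be the base-2 logarithm of the least number of states in a tracker.

Write $\mu(n)=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$. Our main lower bounds all use the following lemma.

**Lemma 2.3:** *Let $D$ be a set of size $n\ge1$, let $1\le J\le\mu(n)$, and let $s$ be a state. Suppose that to each list $S_1,\dots,S_J\subseteq D$ we can assign a sequence $\sigma$, and to each $Q\subseteq D$ a sequence $\tau$, so that $\sigma\cdot\tau$ is always possible and*

$$s\in\mathrm{Bel}(\sigma\cdot\tau)\quad\text{if and only if}\quad S_j\subseteq Q\text{ for some }j.\tag{2}$$

*Then $\mathrm{mem}(U)\ge J$.*

**Proof:** Fix distinct sets $Q_1,\dots,Q_J\subseteq D$ of size $\lfloor n/2\rfloor$. Given $\xi\in\{0,1\}^J$, take $S_j=Q_j$ if $\xi_j=1$ and $S_j=D$ otherwise. For $Q=Q_j$, the right side of (2) holds exactly when $\xi_j=1$. Hence the $2^J$ sequences $\sigma$ lead to different states of any tracker. ∎

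This is a reduction from the index problem, whose randomized one-way communication complexity is $\Omega(J)$ (Kremer, Nisan, & Ron, 1999). So $\Omega(J)$ bits are needed even by a randomized tracker that is right with probability $2/3$ on each possible sequence.

## 3. When the Belief Set Suffices

In Example 2.1, the smaller change closes off a future that the larger one leaves open. This is the only obstacle to working with belief sets.

**Theorem 3.1:** *The following are equivalent, where $\sigma$ and $A$ range over all sequences and observations, possible or not.*

*(a) $\mathrm{Bel}(\sigma\cdot A)$ is a function of $\mathrm{Bel}(\sigma)$ and $A$.*

*(b) $\mathrm{Bel}(\sigma\cdot A)=\bigcup_{w\in\mathrm{Bel}(\sigma)}\min_w(A)$.*

*(c) If $u,v\in R(w)$ and $d(w,u)<d(w,v)$, then $R(v)\subseteq R(u)$.*

**Proof:** Clearly (b) implies (a).

Suppose that (c) fails, with $z\in R(v)\setminus R(u)$. The sequences $\langle\{w\},\{u,v\}\rangle$ and $\langle\{w\},\{u\}\rangle$ both yield the belief set $\{u\}$. Appending $\{z\}$ yields $\{z\}$ in the first case and $\emptyset$ in the second, so (a) fails.

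Now assume (c). If $v\in V_t\cap R(w)$ and $u\in A_t\cap R(w)$ is closer to $w$, then $u\in V_t$. Hence $\min_w(V_t)=V_t\cap\min_w(A_t)$. By Lemma 2.2, a history is minimal exactly when $h_t\in\min_{h_{t-1}}(A_t)$ for all $t\ge1$. This gives (b). ∎

For reflexive $R$, the rule in (b) is the credibility-limited update of Fermé et al. (2023). The theorem says exactly when it agrees with conditioning the lexicographic prior.

## 4. Arbitrary Transitions

When condition (c) fails, the agent can use (1) to maintain all of $f_\sigma$. In the worst case, she cannot save more than a constant factor over storing this function.

**Theorem 4.1:** *Let $M(N)$ be the maximum of $\mathrm{mem}(U)$ over structures with $N\ge10$ states. Then*

$$\mu(N-7)\le M(N)\le(1+o(1))\,\mu(N).$$

*In particular, $M(N)=\Theta(2^N/\sqrt N)$. The structures giving the lower bound have distances in $\{0,1,2,3\}$ and a transition relation that is not reflexive.*

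**Proof:** For the upper bound, we encode $f_\sigma$ by a family of sets closed under intersection. For the lower bound, ties in the distance let us create many mutually incomparable histories ending in one state $s$. The $j$th is defeated by better histories that end in the set $S_j$. It becomes minimal only if a later observation rules all of them out. See Appendix A.1 for details. ∎

An exponential bound holds for better-behaved structures too. With $R$ reflexive and transitive and $d$ a metric, $2n+4$ states can require $\mu(n)$ bits (Remark A.4).

## 5. Irreversible Propositions

We now turn to the kind of constraint that motivated the extension. Fix a set $I$ of $k$ *irreversible* propositions and a disjoint set $L$ of $l$ *reversible* ones. A state is the set of propositions true in it, so $N=2^{k+l}$. A transition from $w$ to $v$ is possible if and only if $w\cap I\subseteq v$.

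Winslett's distance is the symmetric difference $w\triangle v$, ordered by inclusion. Forbus's distance is its size $|w\triangle v|$. We call the resulting structures $\mathrm{Win}_{k,l}$ and $\mathrm{For}_{k,l}$. Example 2.1 takes place in $\mathrm{For}_{4,0}$.

**Theorem 5.1:**

*(a) For all $k$ and $l$, $\mathrm{mem}(\mathrm{Win}_{k,l})=\log_2(2^N-1)$.*

*(b) As $k\to\infty$,*
$$k!\,2^{-O(\log^2k)}\le\mathrm{mem}(\mathrm{For}_{k,0})\le k!\,4^{k+1}.$$

*(c) As $k\to\infty$,*
$$\log_2\mathrm{mem}(\mathrm{For}_{k,1})=(1+o(1))\,\mu(k-1).$$

*(d) Uniformly for $k\ge3$ and $l\ge1$,*
$$\log_2\mathrm{mem}(\mathrm{For}_{k,l})=\Theta(l+2^k/\sqrt k).$$

**Proof:** For (a), let $u,v\in R(w)$ with $w\triangle u\subsetneq w\triangle v$. Then $u\cap I\subseteq v\cap I$, so $R(v)\subseteq R(u)$. By Theorem 3.1, the nonempty belief sets form a tracker. All of them are needed, since reflexivity gives $\mathrm{Bel}(\langle A\rangle)=A$. For (b)–(d), see Appendix A.2. ∎

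The gap between (b) and (c) has a simple explanation. In these structures, a minimal history changes state only when it must. If every proposition is irreversible, it is therefore determined by the observations and the chain of states it visits, and there are only $k!\,2^{O(k)}$ chains. One reversible proposition lets a history move back and forth indefinitely, and each cycle can start a new history that the agent has to remember.

The number of irreversible propositions matters. With just one, such as "the patient is dead", two belief sets suffice: the actual one and the one conditional on the patient being alive. More generally, for $l\ge1$, part (d) shows that the memory is polynomial in $N$ exactly when $2^k/\sqrt k=O(l)$.

One might suspect that the doubly exponential cost comes from observations that need huge formulas. Given linearly many reversible propositions, short formulas are enough.

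**Theorem 5.2:** *For $r\ge1$, a tracker for $\mathrm{For}_{2r+1,\,r+3}$ needs at least $\mu(2^r-1)$ bits, even if it need be correct only when each observation is a formula with $O(r)$ symbols.*

**Proof:** See Appendix A.2. ∎

## 6. Conclusion

Friedman and Halpern's semantics extends easily to impossible transitions, but the small memory of update does not extend with it. By Lemma 2.2, an agent who keeps all her observations can compute her beliefs in time polynomial in their number and in $N$. Our bounds, which necessarily use long sequences, limit how far she can compress them.

Two gaps remain. We have determined $\mathrm{mem}(\mathrm{For}_{k,0})$ only up to a factor of $2^{O(k)}$. For reflexive transition relations, we know only that the worst case lies between $2^{N/2-O(\log N)}$ and $O(2^N/\sqrt N)$ bits.

## Appendix A. Proofs

We use two counting theorems; Pippenger (1998) gives proofs of both.

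- There are $2^{(1+o(1))\mu(n)}$ intersection-closed families of subsets of an $n$-set (Alekseev, 1989).
- The number $\delta(n)$ of downward-closed families of subsets of an $n$-set is $2^{(1+o(1))\mu(n)}$ (Kleitman, 1969).

### A.1 Proofs for Section 4

Theorem 4.1 follows from the next two lemmas. The encoding in the first is the known correspondence between path-independent choice functions and convex geometries (Koshevoy, 1999). We include the argument because $f_\sigma$ may take empty values.

**Lemma A.1:** *Every structure with $N$ states has $\mathrm{mem}(U)\le(1+o(1))\mu(N)$.*

**Proof:** By (1), the functions $f_\sigma$ are the states of a tracker, so it suffices to count them. Since $f=f_\sigma$ is defined by minimization in a finite partial order, it satisfies $f(X)\subseteq X$ and

1. if $X\subseteq Y$, then $f(Y)\cap X\subseteq f(X)$;
2. if $f(Y)\subseteq X\subseteq Y$, then $f(X)=f(Y)$.

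Let
$$\mathcal F=\{X\subseteq W: y\in f(X\cup\{y\})\text{ for all }y\notin X\}.$$
By property 1, $\mathcal F$ is closed under intersection. We claim that, for $y\in Y$, we have $y\in f(Y)$ if and only if some $X\in\mathcal F$ contains $Y\setminus\{y\}$ but not $y$.

The "if" direction follows from property 1. Conversely, let $y\in f(Y)$, and choose a maximal $X\supseteq Y\setminus\{y\}$ with $y\notin X$ and $y\in f(X\cup\{y\})$. Take $z\notin X\cup\{y\}$ and put $X'=X\cup\{y,z\}$. By maximality, $y\notin f(X')$. If also $z\notin f(X')$, property 2 would give $f(X')=f(X\cup\{y\})$, which contains $y$. So $z\in f(X')$, and property 1 gives $z\in f(X\cup\{z\})$. Hence $X\in\mathcal F$, proving the claim.

Thus $\mathcal F$ determines $f$, and Alekseev's theorem gives the bound. ∎

**Lemma A.2:** *For $n\ge3$, there is a structure with $n+7$ states, distances in $\{0,1,2,3\}$, and $\mathrm{mem}(U)\ge\mu(n)$.*

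**Proof:** The states are the elements of $D=\mathbb Z_n$, together with $g_0,g_1,e,p_0,p_1,b,s$. The possible transitions are as follows.

| State | $g_0$ | $g_1$ | $e$ | $p_i$ | $b$ | $x\in D$ | $s$ |
|---|---|---|---|---|---|---|---|
| Successors | $g_1,e$ | $g_0$ | $p_0$ | $b,\ p_{1-i},\ s$ | $0$ | $x-1$ | $s$ |

Put $d(p_i,p_{1-i})=2$ and $d(p_i,s)=3$. All other distances between distinct states are $1$.

We apply Lemma 2.3 with $J=\mu(n)$. The sequence $\sigma$ consists of $\{g_0\}$ followed by $J$ rounds of $2n$ steps each. The observation at step $i$ of round $j$ consists of $D\cup\{s,g_{i\bmod2}\}$, together with

- $e$, if $i=1$;
- $p_{i\bmod2}$, if $2\le i\le n+2$;
- $b$, if $3\le i\le n+2$ and $(i\bmod n)\in S_j$.

The sequence $\tau$ is the single observation $\{s\}\cup(D\setminus Q)$.

Every occurrence of $p_0$ or $p_1$ is viable, since it can move to $s$ and stay there. In particular, $\sigma\cdot\tau$ is possible. An occurrence of $b$ at step $i$ has a unique continuation. It is at $0$ at step $i+1$ and, since rounds have length $2n$, at $i\bmod n$ when $\tau$ is observed. So this occurrence is viable exactly when $(i\bmod n)\notin Q$. Steps $3,\dots,n+2$ cover all residues, so round $j$ has a viable $b$ if and only if $S_j\not\subseteq Q$.

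A history ending in $s$ alternates between $g_0$ and $g_1$ until it enters $e$ in some round $j$. It then alternates between $p_0$ and $p_1$, and moves to $s$ at some step $i\le n+3$ of that round. We check minimality using Lemma 2.2.

If $i\le n+2$, the history is not minimal, because $p_{i\bmod2}$ is viable and closer than $s$. If $i=n+3$, its moves at steps $3,\dots,n+2$ are to closest viable successors exactly when round $j$ has no viable $b$. Its other moves always are, since the two successors of $g_0$ are equally close and elsewhere there is no choice. This proves (2). ∎

### A.2 Proofs for Section 5

**The common part of the lower bounds.** Choose disjoint sets $C,I'\subseteq I$ and a nonempty set $Y$ of propositions outside $C\cup I'$. Let $D\cup\{x_*\}$ be a family of $r$-element subsets of $I'$, where $r\ge1$ and $x_*\notin D$. For $x\in D$, define

$$a_x=C\cup x,\qquad b_x=C\cup x\cup Y,$$

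and let

$$s=C\cup x_*\cup Y,\qquad Z=\{s\}\cup\{b_x:x\in D\}.$$

A *control state* is a subset of $C\cup L$.

In each construction, $\sigma$ begins with the observation $\{\emptyset\}$. Each later observation of $\sigma$ consists of $Z$, some control states, and some states $a_x$. The last one has no control states. The sequence $\tau$ consists of $Z$, followed by $Z\setminus\{b_x\}$ for each $x\in Q$.

Among the states that occur in these observations, the only successor of $s$ is $s$. The successors of $a_x$ and of $b_x$ lie in $\{a_x,b_x\}$ and include $b_x$. Every control state has $s$ as a successor. Therefore:

- $\sigma\cdot\tau$ is possible, and all occurrences of $s$ and of control states are viable;
- an occurrence of $a_x$ or $b_x$ in $\sigma$ is viable if and only if $x\notin Q$;
- a history ends in $s$ if and only if it moves from a control state to $s$ during $\sigma$.

To verify (2), it remains to follow the closest viable successors of control states, as Lemma 2.2 prescribes.

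**Lemma A.3:** *If $k\ge3$ and $l\ge1$, then $\mathrm{mem}(\mathrm{For}_{k,l})\ge\mu(n)$, where $n=\mu(k-1)-1$.*

**Proof:** Pick $e\in I$ and $y\in L$. Let $C=\{e\}$, $I'=I\setminus C$, $Y=\{y\}$, and $r=\lfloor(k-1)/2\rfloor$. Let $D\cup\{x_*\}$ consist of all $r$-subsets of $I'$, so that $|D|=n$.

We use the control states $g=\emptyset$, $g'=\{y\}$, and $p=\{e\}$. After $\{g\}$, the sequence $\sigma$ has $J=\mu(n)$ rounds. Round $j$ consists of the two observations

$$Z\cup\{g',p\},\qquad Z\cup\{g\}\cup\{a_x:x\in S_j\},$$

except that $g$ and $g'$ are omitted in round $J$.

From $g$, a minimal history moves to $p$ or, when present, to $g'$. Both are at distance $1$, while $Z$ is at distance $r+2$. From $g'$ it returns to $g$, since all other available states are at distance at least $r+1\ge2$. Thus it can enter $p$ in any round.

From $p$ it cannot return to $g$, because $e$ is irreversible. The states $a_x$ are at distance $r$ from $p$, and those of $Z$ are at distance $r+1$. So it can move to $s$ in round $j$ exactly when no $a_x$ with $x\in S_j$ is viable, that is, when $S_j\subseteq Q$. This proves (2). ∎

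**Remark A.4:** The same proof works for any nonempty subfamily $D$, and after deleting all states other than $g,g',p,s$ and the $a_x,b_x$. For every $n\ge1$, this gives a structure with $2n+4$ states, a reflexive and transitive relation, a metric distance, and memory at least $\mu(n)$. ∎

**Lemma A.5:** $\mathrm{mem}(\mathrm{For}_{k,0})\ge k!\,2^{-O(\log^2k)}$.

**Proof:** Let $k$ be large and $r=\lceil\log_2k\rceil$. Partition $I$ into a set $I'$ of size $2r$, a singleton $Y$, and a set $C$ of size $c=k-2r-1$. Let $D\cup\{x_*\}$ consist of all $r$-subsets of $I'$. Then $n=|D|\ge k^2/(2r+1)-1$, so $\mu(n)\ge2^n/(n+1)\ge k!$ for large $k$. We apply Lemma 2.3 with $J=c!\ge k!/k^{2r+1}$.

We generate $\sigma$ using a stack of subsets of $C$, which initially holds only $\emptyset$. At each step we pop the top set $u$, and push $u\cup\{q\}$ for every $q\in C\setminus u$. We stop when the stack is empty. The set $C$ is popped exactly $c!$ times, once for each ordering of its elements. The observation after a step consists of $Z$ and the sets then on the stack. If the step is the $j$th pop of $C$, we add $\{a_x:x\in S_j\}$.

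By induction, the sets on the stack are distinct, and their sizes are nondecreasing towards the top. Hence the only supersets of $u$ on the stack after $u$ is popped are those just pushed. A minimal history at a control state $u$ therefore behaves as follows.

- If $u$ is not popped, it stays at $u$.
- If $u\ne C$ is popped, it moves to any one of the sets just pushed. These are at distance $1$, while $Z$ is at distance at least $r+2$.
- At the $j$th pop of $u=C$, no control state is available as a successor. The states $a_x$ are at distance $r$ and those of $Z$ at distance $r+1$. So it can move to $s$ exactly when $S_j\subseteq Q$.

The first two cases show that, at each time, every set on the stack lies on a minimal history. The third then gives (2). ∎

**Proof of Theorem 5.2:** Let $C=\{e\}$, and divide the other $2r$ irreversible propositions into $r$ pairs. Let $D\cup\{x_*\}$ consist of the $2^r$ sets containing one member of each pair. Let $Y=\{y,y'\}\subseteq L$. We use the control states $g=\emptyset$, $g'=\{y\}$, $p=\{e\}$, and $p'=\{e\}\cup(L\setminus Y)$.

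There are $J=\mu(2^r-1)$ rounds. Round $j$ begins with $Z\cup\{g',p\}$. Then, for each $x\in S_j$, it has the two observations

$$Z\cup\{g,p',a_x\},\qquad Z\cup\{g,p\}.$$

It ends with $Z\cup\{g\}$. In round $J$, we omit $g$ and $g'$.

At the start of a round, a minimal history at $g$ moves to $p$ or, when present, to $g'$. From $g'$ it returns to $g$ and stays there for the rest of the round. Neither $p$ nor $p'$ has $g$ as a successor.

From $p$, the distances to $a_x$, $p'$, and $Z$ are $r$, $r+1$, and $r+2$. So, at the first observation for $x$, the history moves to $a_x$ if $x\notin Q$, and to $p'$ otherwise. From $p'$ it returns to $p$, which is at distance $r+1$, while $Z$ is at distance $2r+3$. If it is still at $p$ when the last observation of the round arrives, it can move to $s$. This happens exactly when $S_j\subseteq Q$, which proves (2).

Finally, $Z$ and each single state are defined by formulas with $O(r)$ symbols. Every observation is a single state, or differs from $Z$ in at most three states. The proof of Lemma 2.3 uses no other observations. ∎

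**The upper bounds.** Here $R$ is reflexive and transitive. Call a set of states a *down-set* if it is closed under predecessors, and an *up-set* if it is closed under successors. There are $\delta(k)$ of each. The set $W$ and all sets $\mathrm{pre}(X)$ are down-sets. So, by (1), the restrictions of the functions $f_\sigma$ to down-sets form a tracker. Each value takes $N$ bits, which gives

$$\mathrm{mem}(\mathrm{For}_{k,l})\le2^{k+l}\,\delta(k).\tag{3}$$

For $k=1$, there are just two nonempty down-sets, which give the two belief sets mentioned in Section 5.

To improve (3) for $l\le1$, let $h$ be a history for a sequence $\sigma$ of length $m$, and define the up-set

$$B(h)=\bigcup_{h'\prec h}R(h'_m).$$

A down-set $X$ meets $B(h)$ exactly when some history better than $h$ ends in $X$. Call $h$ *live* if $h_m\notin B(h)$. For every down-set $X$,

$$f_\sigma(X)=\{h_m: h\text{ is live},\ h_m\in X,\ B(h)\cap X=\emptyset\}.$$

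It therefore suffices to count the possible sets $P_\sigma=\{(h_m,B(h)):h\text{ is live}\}$. Live histories have the following property.

> $(*)$ There is no $u\in A_t$ with $u\in R(h_{t-1})$, $h_t\in R(u)$, and $d(h_{t-1},u)<d(h_{t-1},h_t)$.

Otherwise, replacing $h_t$ by $u$ would give a better history $h'$ with $h_m\in R(h'_m)$. In particular, a live history has $h_t=h_{t-1}$ whenever $h_{t-1}\in A_t$.

**Lemma A.6:** $\mathrm{mem}(\mathrm{For}_{k,0})\le k!\,4^{k+1}$.

**Proof:** The states visited by a history form a chain of subsets of $I$. Given $\sigma$, this chain determines a live history, which starts at the least element and moves to the next exactly when its current state is excluded. Each chain is contained in one of the $k!$ maximal chains, so $|P_\sigma|\le k!\,2^{k+1}$.

There are at most $N2^N<2^{2N}$ pairs consisting of a state and a set of states. Hence $P_\sigma$ can be written as a padded list of $k!\,2^{k+1}$ entries, each of $2N=2^{k+1}$ bits. ∎

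**Lemma A.7:** $\mathrm{mem}(\mathrm{For}_{k,1})\le2^{O(k)}\,\delta(k-1)$.

**Proof:** Call the two states disjoint from $I$ the *bottom* states. They are at distance $1$ from each other. Let $h$ be live. No better history branches off where $h$ moves a distance of at most $1$. Such a history would have to stay where it is, and $h$ stays whenever that is allowed. So if $h$ never leaves the bottom states, then $B(h)=\emptyset$.

Otherwise, let $t$ be the first time at which $h_t$ is not a bottom state. Better histories branch off at time $t$ or later. Those branching off later contribute to $B(h)$ an up-set contained in $R(h_t)$, and hence in $\{w:q\in w\}$ for some $q\in I$. There are at most $k\,\delta(k-1)$ up-sets of this kind.

Suppose that a better history branches off at time $t$. Then $d(h_{t-1},h_t)\ge2$, so by $(*)$ the observation $A_t$ has no bottom state. All earlier observations have one, so $t$ is determined by $\sigma$. The contribution to $B(h)$ of the histories branching off at time $t$ thus depends only on $\sigma$ and the pair $(h_{t-1},h_t)$. There are at most $2N$ such pairs.

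To describe $P_\sigma$, we first list these at most $2N$ sets, using $2N^2$ bits. For live $h$, the set $B(h)$ is the union of at most one listed set and one of the $k\,\delta(k-1)$ up-sets above. This leaves at most $N(2N+1)\,k\,\delta(k-1)$ candidate members of $P_\sigma$, and we use one bit for each. Since $N=2^{k+1}$, the bound follows. ∎

**Proof of Theorem 5.1(b)–(d):** Part (b) is given by Lemmas A.5 and A.6.

For (c), Lemma A.3 and the estimate $\log_2\mu(n)=n-O(\log n)$ give the lower bound. Lemma A.7 and Kleitman's theorem give the upper bound.

For (d), the upper bound follows from (3) and Kleitman's theorem. As in part (a), every nonempty belief set occurs, so $\log_2\mathrm{mem}(\mathrm{For}_{k,l})\ge k+l-1$. Lemma A.3 gives $\log_2\mathrm{mem}(\mathrm{For}_{k,l})\ge\mu(k-1)-O(k)$. The larger of these two bounds is $\Omega(l+2^k/\sqrt k)$. ∎
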